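# A short proof for minimum-cost single-source 2-splittable flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that demands of size at most 1 can be routed fractionally from a common source in a directed graph with capacities $u_e$ and nonnegative costs. Kolliopoulos proved that one can then route each demand on at most two paths, in polynomial time and at no greater cost, with at most $\frac43u_e+\frac23$ units on every edge $e$. When no demand exceeds the smallest capacity, this gives a $(2,1)$-approximation for congestion and cost. We give a short proof that uses only textbook facts about flows. The algorithm rounds the demands down, computes a minimum-cost flow, turns it into paths in a single pass, and scales the paths up. The optimality of the starting flow already pays for the scaling, so there is no need to cancel expensive paths or to round a second time.

*Keywords:* Approximation algorithms; Minimum-cost flow; Unsplittable flow; 2-splittable flow

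## 1. Introduction

An instance of the *single-source unsplittable flow* problem (UFP) consists of a directed graph $G=(V,E)$ with capacities $u_e\ge0$ and costs $c_e\ge0$, a budget $B$, a source $s$, and $k$ commodities. Commodity $i$ has a sink $t_i\ne s$ and a demand $d_i>0$. All data are rational. A *flow* for a list of demands is a vector $x\in\mathbb R_{\ge0}^E$ whose net inflow at each vertex other than $s$ equals the total demand located there. Its cost is $c(x)=\sum_e c_ex_e$, and its *congestion* is the least $\alpha\ge1$ with $x\le\alpha u$. A *fractional solution* is a flow $f_0\le u$ for $d_1,\dots,d_k$.

UFP asks for one path per commodity. A *$b$-splittable* flow, studied by Baier et al. [2], may use up to $b$ paths per commodity. A $(\rho,1)$-approximation respects the budget and has congestion at most $\rho$ times the least possible within the budget. All approximation ratios below refer to the *no-bottleneck* case $d_{\max}\le\min_e u_e$, where $d_{\max}=\max_i d_i$.

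The study of UFP began with Kleinberg [5]. Dinitz et al. [3] showed that, if costs are ignored, any flow can be made unsplittable by adding at most $d_{\max}$ to each edge. A counterexample of Rybin, described in [4], shows that this bound cannot always be met without increasing the cost. It can be met when the demands are powers of $1/2$ or, more generally, divide one another; see Kolliopoulos and Stein [7] and Skutella [12]. From this Skutella derived a $(3,1)$-approximation for arbitrary demands.

For $d_{\max}\le1$, Kolliopoulos [6, Theorem 2.4] obtained a 2-splittable flow of cost at most $c(f_0)$ with at most $\frac43u_e+\frac23$ units on each edge. He replaces every demand by two powers of $1/2$, applies the rounding theorem of [7], and scales the paths up. To control the cost he first makes $f_0$ acyclic and, following [12], repeatedly finds a most expensive path to a sink and cancels flow on it. Salazar and Skutella [11] later obtained a $(1+\frac1b+\frac1{2b-1},1)$-approximation for $b$-splittable flow.

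The simplest earlier proof that we know is due to Kumar and Swamy [8, Section 3.1]. It gives the additive bound $f_0+d_{\max}$, which implies the bound of [6] when $d_{\max}\le1\le\min_eu_e$. They extract from $f_0$ a subflow whose demands divide one another, and round it by a theorem of Morell and Skutella [10]. They keep part of the flow on each resulting path, merge the rest with what remained of $f_0$, and apply the rounding theorem again.

In this note we prove the theorem of [6], stated below as Theorem 2.3, with one rounding pass and no processing of $f_0$. Compared with [6], the reduction to acyclic flows, the longest-path computations and the cancellation procedure disappear. Compared with [8], the splitting of $f_0$, the recombination and the second rounding disappear, although we do not recover the additive bound. We invoke no theorem on unsplittable flows.

The simplification comes from one observation. Start from a *cheapest* flow for the reduced demands. Then the missing demand can be sent along any paths that this flow uses without the total cost exceeding $c(f_0)$. We prove this by a small perturbation of an optimal solution. Swamy et al. [13, Theorem 2.2], building on Linhares and Swamy [9], use such a perturbation to turn two-sided rounding guarantees into cost guarantees. The other ingredients are known. The two powers of $1/2$ and the final scaling are from [6]. The rounding pass and its guarantee, Lemma 2.2, are essentially those of [7,12], and we include a brief, complete proof.

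## 2. The one-pass algorithm for 2-splittable flow

Assume that $d_{\max}\le1$ and that a fractional solution $f_0$ exists. We identify a path with its incidence vector. For a real vector $x$, let $\lceil x\rceil_p$ be obtained by rounding each entry up to an integer multiple of $p$. We need the following standard facts.

**Theorem 2.1** (see [1]). *Every flow is a nonnegative combination of cycles and of paths from $s$ to the sinks. If some flow meets given demands within given capacities, then a cheapest such flow can be found in polynomial time. If the demands and capacities are multiples of $p$, the flow found can be taken to be $p$-integral, that is, with all entries multiples of $p$.*

For $0<x\le1$, the largest of the numbers $\frac12,\frac14,\frac18,\dots$ that is strictly below $x$ is at least $x/2$. Let $a_i$ be this number for $x=d_i$, and let $b_i$ be this number for $x=d_i-a_i$. Each choice takes at least half of what is left, so

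$$\tfrac34d_i\le a_i+b_i\le d_i. \tag{1}$$

Regard $a_i$ and $b_i$ as two demands at $t_i$, called *pieces*. Sort all the pieces as $p_1\le\dots\le p_{2k}\le\frac12$, so that each divides the next. The algorithm is as follows.

1. Compute a cheapest flow $g\le u$ for the $2k$ pieces, and put $r^1=g$.
2. For $j=1,\dots,2k$, compute a cheapest flow $z^j\le\lceil r^j\rceil_{p_j}$ for the pieces $j,\dots,2k$, taking it to be $p_j$-integral. Choose any path $P_j$ from $s$ to the sink of piece $j$ on which $z^j$ is positive. Put $r^{j+1}=r^j-p_jP_j$.
3. Divide each $d_i$ between the paths of its two pieces in the ratio $a_i:b_i$, and output the resulting flow $f$.

We first analyze Steps 1 and 2. Write $y=\sum_jp_jP_j$. The flow $g$ exists because the paths of $f_0$ can be scaled down, and $g$ itself satisfies the demands and capacities of iteration 1. Whenever iteration $j$ is feasible, Theorem 2.1 supplies $z^j$ and $P_j$, and $z^j\ge p_jP_j$ by integrality. For $j<2k$, since $p_j$ divides $p_{j+1}$,

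$$0\le z^j-p_jP_j\le\lceil r^{j+1}\rceil_{p_j}\le\lceil r^{j+1}\rceil_{p_{j+1}}.$$

Thus $z^j-p_jP_j$ is feasible for iteration $j+1$, and $p_jc(P_j)\le c(z^j)-c(z^{j+1})$. As costs are nonnegative, the last inequality also holds for $j=2k$ with $z^{2k+1}=0$. Summing gives $c(y)\le c(z^1)\le c(g)$.

If $P_j$ uses an edge $e$, then $z^j_e>0$ and hence $r^j_e>0$. In other words, a piece is placed on $e$ only while the earlier pieces on $e$ total less than $g_e$. Since no piece exceeds $\frac12$, we obtain the following.

**Lemma 2.2.** *The flow $y$ satisfies $c(y)\le c(g)$ and $y_e\le g_e+\frac12$ for all $e\in E$. Moreover, $y_e=0$ whenever $g_e=0$.*

Now consider Step 3. By (1) we have $y\le f\le\frac43y$, so

$$f_e\le\tfrac43\left(g_e+\tfrac12\right)\le\tfrac43u_e+\tfrac23 .$$

To bound the cost, subtract from $f_0$ the flow added in Step 3:

$$h=f_0-(f-y).$$

The vector $h$ has the same net inflows as $y$, and therefore as $g$. Also $h\le f_0\le u$. It can be negative only on edges where $g$ is positive, because $f$ and $y$ vanish on all other edges. Hence, for small $\varepsilon>0$, the vector $(1-\varepsilon)g+\varepsilon h$ is a flow for the pieces within the capacities $u$. Since $g$ is a cheapest such flow, $c(g)\le c(h)$. Therefore

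$$c(f)=c(f_0)+c(y)-c(h)\le c(f_0)+c(y)-c(g)\le c(f_0).$$

The algorithm performs $2k+1$ minimum-cost flow computations and $2k$ path searches, on numbers of polynomial encoding length. This completes the proof of the theorem.

**Theorem 2.3** (Kolliopoulos [6]). *Let $f_0$ be a fractional solution of a UFP instance with $d_{\max}\le1$. In polynomial time one can compute a 2-splittable flow $f$ such that*

(i) *$f$ routes the whole demand $d_i$ of every commodity $i$;*

(ii) *$f_e\le\frac43u_e+\frac23$ for every $e\in E$;*

(iii) *$c(f)\le c(f_0)$.*

In the no-bottleneck case, scale the instance so that $d_{\max}=1\le\min_eu_e$. By linear programming, find the least $\alpha\ge1$ for which some flow $f_0\le\alpha u$ meets the demands at cost at most $B$. No routing within the budget has congestion below $\alpha$. Theorem 2.3, applied with capacities $\alpha u$, gives $c(f)\le B$ and $f_e\le\frac43\alpha u_e+\frac23\le2\alpha u_e$.

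**Corollary 2.4** (Kolliopoulos [6]). *For no-bottleneck instances whose demands can be routed within the budget, a 2-splittable $(2,1)$-approximation for congestion and cost can be computed in polynomial time.*

**Remark.** The argument applies unchanged to any pieces that divide one another. If no piece exceeds $p$, and the pieces of each commodity $i$ sum to a value in $[d_i/\lambda,d_i]$, it gives $f_e\le\lambda(u_e+p)$ and $c(f)\le c(f_0)$. For $d_{\max}\le1$, two further known results follow.

- Keep only the piece $a_i$ of each commodity. Then $\lambda=2$ and $p=\frac12$, so $f$ is unsplittable and $f_e\le2u_e+1$. This gives the $(3,1)$-approximation of [12].
- Choose $a_i$ and $b_i$ by the same rule from $\frac38,\frac3{16},\frac3{32},\dots$. Inequality (1) holds as before if $d_i\le\frac34$, and otherwise because $a_i=b_i=\frac38$. So $f_e\le\frac43u_e+\frac12$, which gives the $(\frac{11}6,1)$-approximation of [11] for two paths.

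## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice Hall, 1993.

[2] G. Baier, E. Köhler, M. Skutella, The $k$-splittable flow problem, Algorithmica 42 (2005) 231–248.

[3] Y. Dinitz, N. Garg, M.X. Goemans, On the single-source unsplittable flow problem, Combinatorica 19 (1999) 17–41.

[4] J. Ge, N. Xie, L. Li, J. Li, Goemans's unsplittable-flow conjecture: the anatomy of AI-assisted counterexample discovery, arXiv:2611.23244, 2026.

[5] J.M. Kleinberg, Single-source unsplittable flow, in: Proc. 37th Annual IEEE Symp. on Foundations of Computer Science, 1996, pp. 68–77.

[6] S.G. Kolliopoulos, Minimum-cost single-source 2-splittable flow, Inform. Process. Lett. 94 (2005) 15–18.

[7] S.G. Kolliopoulos, C. Stein, Approximation algorithms for single-source unsplittable flow, SIAM J. Comput. 31 (2002) 919–946.

[8] N. Kumar, C. Swamy, Single-source minimum-cost unsplittable flow in general directed graphs, arXiv:2612.31717, 2026.

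[9] A. Linhares, C. Swamy, Approximating min-cost chain-constrained spanning trees: a reduction from weighted to unweighted problems, Math. Programming 172 (2018) 17–34.

[10] S. Morell, M. Skutella, Single source unsplittable flows with arc-wise lower and upper bounds, Math. Programming 192 (2022) 477–496.

[11] F. Salazar, M. Skutella, Single-source $k$-splittable min-cost flows, Oper. Res. Lett. 37 (2009) 71–74.

[12] M. Skutella, Approximating the single source unsplittable min-cost flow problem, Math. Programming B 91 (2002) 493–514.

[13] C. Swamy, V. Traub, L. Vargas Koch, R. Zenklusen, Unsplittable cost flows from unweighted error-bounded variants, arXiv:2510.21287, 2025.
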